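\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LL}{\mathcal L}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rg}{rg}
\DeclareMathOperator{\rank}{rank}

\title{Limits of the range decomposition method\\ for Desch--Schappacher perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ generate a contraction semigroup on a Hilbert space. El Alaoui and Ouzahra proved that $\dot x=Ax-\rho Bx$ is exponentially stable for small $\rho>0$ if $B$ is $p$-admissible and has an admissible range decomposition whose bounded part satisfies an observation inequality. We study how far this criterion can be pushed. Let $m(A)$ be the least codimension of a subspace of $D(A^*)$ on which the form $\re\ip{A^*y}{y}$ is bounded. We show that $m(A)$ is at least the rank of the singular part of $B$, and that this bound is attained for every $A$. In particular, for skew-adjoint $A$ the criterion covers only bounded $B$. Admissibility follows from the decomposition for all $B$ if and only if $m(A)$ is finite. For every $A$, it can be replaced by a uniform bound on $(1+i\omega-A_{-1})^{-1}B$. This bound cannot be relaxed to any unbounded growth rate in $\omega$, even for the wave equation with nonzero boundary damping in dimension two or more.
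\end{abstract}

\noindent\textbf{Keywords}: Exponential stability, Desch--Schappacher operator, range decomposition, singular perturbation, admissibility, dissipation form.

\section{Introduction}

We are concerned with the system
\begin{equation}\label{sys}
\begin{cases}
\dot x(t)=Ax(t)-\rho Bx(t),& t>0,\\
x(0)=x_0,
\end{cases}
\end{equation}
on a separable complex Hilbert space $X$. Throughout, $A$ generates a $C_0$-semigroup of contractions $S(t)$, and $B$ is bounded from $X$ to the extrapolation space $X_{-1}$. The extensions of $A$ and $S(t)$ to $X_{-1}$ are written $A_{-1}$ and $S_{-1}(t)$. The operator governing \eqref{sys} is $A_\rho:=(A_{-1}-\rho B)|_X$, the part of $A_{-1}-\rho B$ in $X$. If $1\le p<\infty$ and, for some $T>0$,
\[
\int_0^TS_{-1}(T-s)Bu(s)\,ds\in X,\qquad \forall u\in L^p(0,T;X),
\]
then $B$ is called $p$-admissible, and $A_\rho$ is a generator \cite{EN}.

One of the two stability criteria of El Alaoui and Ouzahra \cite{EO} rests on a decomposition of the range of $B$. Let $X\oplus\mathfrak X_{-1}$ be an algebraic direct sum in $X_{-1}$. For an operator $C$ with values in this sum, let ${}_XC$ be its component in $X$. The decomposition is \emph{admissible} for $(A_{-1},-\rho B)$ if
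\begin{enumerate}
\item[(a)] the sum contains the ranges of $A_{-1}$ and $B$,
\item[(b)] ${}_X(A_{-1})$ is dissipative on $D(A_\rho)$,
\item[(c)] $B_0:={}_XB$ belongs to $\LL(X)$.
\end{enumerate}
We call $B_1:=B-B_0$ the \emph{singular part} of $B$. According to \cite[Theorem II.4]{EO}, system \eqref{sys} is exponentially stable for all small $\rho>0$ under three assumptions: the decomposition is admissible for all small $\rho>0$, the operator $B$ is $p$-admissible for some $1<p<\infty$, and for some $T,\delta>0$,
\begin{equation}\label{obs}
\int_0^T\re\ip{B_0S(t)x}{S(t)x}\,dt\ge\delta\|S(T)x\|^2,\qquad\forall x\in X.
\end{equation}
The attraction of this criterion is that only a bounded operator has to be observed.

Small bounded perturbations were treated in \cite{LLR}, and $1$-admissible ones in \cite{AEO}. A motivation for \cite{EO} was that $1$-admissible operators on a Hilbert space are bounded. More recently, Chorfi and Ouzahra \cite{CO} characterized exponential stability under nonnegative self-adjoint Miyadera--Voigt damping, again with an admissibility assumption. The preservation of exponential stability of analytic semigroups under subordinate perturbations is studied in \cite{SCG}. We know of no work that determines which operators have an admissible decomposition, or whether the criterion needs $p$-admissibility.

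Our answers involve one invariant of $A$. Let $m(A)\in\{0,1,\dots,\infty\}$ be the least codimension of a subspace of $D(A^*)$ on which the form $\re\ip{A^*y}{y}$ is bounded for the norm of $X$. For a string with boundary damping, it is the number of damped ends. We obtain three results.

First, an admissible decomposition requires $m(A)\ge\rank B_1$, and this is optimal for every $A$ (Theorem \ref{rank}). For skew-adjoint $A$ the criterion therefore covers only bounded $B$, just as $1$-admissibility does. An equivalent inner product removes this obstruction exactly when the absolutely continuous part of the spectral measure is not concentrated on a set of finite Lebesgue measure (Theorem \ref{renorm}).

Second, the decomposition implies admissibility for all $B$ if and only if $m(A)<\infty$. In that case it implies $2$-admissibility (Theorem \ref{auto}).

Third, for every $A$, admissibility can be replaced by $\sup_\omega\|(1+i\omega-A_{-1})^{-1}B\|<\infty$ (Theorem \ref{res}). If $m(A)=\infty$ and $A$ has wave packets in a sense defined below, then any unbounded growth of this norm allows exponential instability for all small gains (Theorem \ref{counter}).

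Several ingredients are classical. The adjoint of $B_1$ is a singular operator in the sense of \cite{HSSS}, and the rank bound is a finite-codimension form of the fact that densely defined accretive operators are closable. Dissipative extensions of operators with bounded real part are described in \cite{CP} and \cite[Section 6]{F}; the second case of Theorem \ref{auto}(i) is close to that description. Theorem \ref{renorm} uses ideas from Kato's theory of smooth operators \cite{K}. Resolvent bounds are combined with Plancherel's theorem in the perturbation theory of \cite{KW}.

Section II contains the results and their proofs. Section III applies them to transport and wave equations.

\section{The scope of the method}

\subsection{Preliminary results}

Inner products are linear in the first argument, and $K$ denotes a positive constant that may change from line to line. For $\re\lambda>0$ we set $R(\lambda)=(\lambda-A_{-1})^{-1}$. We write $R=R(1)$ and $\|b\|_{-1}=\|Rb\|$. The formula
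\[
\ip by:=\ip{Rb}{(1-A^*)y},\qquad b\in X_{-1},\ y\in D(A^*),
\]
extends the inner product. It identifies $X_{-1}$ with the antilinear functionals on $D(A^*)$ that are continuous for the graph norm. Such a functional belongs to $X$ if and only if it is continuous for the norm of $X$. For $B\in\LL(X,X_{-1})$ we define $B^*:=(RB)^*(1-A^*)$ on $D(A^*)$, so that $\ip{Bx}{y}=\ip{x}{B^*y}$.

The \emph{dissipation form} on $D(A^*)$ is
\[
d(y,z):=-\tfrac12\big(\ip{A^*y}{z}+\ip{y}{A^*z}\big),\qquad d(y):=d(y,y).
\]
It satisfies
\begin{equation}\label{dfacts}
0\le d(y)\le\|(1-A^*)y\|^2,\qquad \int_0^\infty d(S(t)^*y)\,dt\le\tfrac12\|y\|^2 .
\end{equation}
Thus $m(A)$ is the least codimension of a subspace of $D(A^*)$ on which $d(y)\le K\|y\|^2$. We do not distinguish between infinite dimensions.

We first restate (a)--(c) on a domain that does not depend on $\rho$.

\begin{lemma}\label{split}
Let $B\in\LL(X,X_{-1})$, $B_0\in\LL(X)$ and $B_1=B-B_0$. There is a decomposition with ${}_XB=B_0$ that is admissible for all small $\rho>0$ if and only if
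\begin{equation}\label{S1}
\rg B_1\cap X=\{0\}
\end{equation}
and, for some $\rho_0>0$,
\begin{equation}\label{S2}
d(y)+\rho_0\re\ip{B_1^*y}{y}\ge0,\qquad\forall y\in D(A^*).
\end{equation}
In that case, for all small $\rho>0$, the operator $A_\rho+\rho B_0$ generates a contraction semigroup, and $A_\rho^*=A^*-\rho B^*$ with domain $D(A^*)$.
\end{lemma}

\begin{proof}
If (a) holds and ${}_XB=B_0$, then $B_1$ takes its values in $\mathfrak X_{-1}$, which gives \eqref{S1}. Conversely, under \eqref{S1} we enlarge $\rg B_1$ to an algebraic complement $\mathfrak X_{-1}$ of $X$ in $X_{-1}$. Then (a) and (c) hold with ${}_XB=B_0$.

In both situations, projecting $A_\rho x=A_{-1}x-\rho Bx$ onto $X$ shows that ${}_X(A_{-1})$ agrees on $D(A_\rho)$ with
\[
\tilde A_\rho:=A_\rho+\rho B_0=(A_{-1}-\rho B_1)|_X .
\]
We have $1-\tilde A_\rho=(1-A)(I+\rho RB_1)$, with equality of domains. If $\rho\|RB_1\|<1$, this operator is densely defined and has the bounded inverse $(I+\rho RB_1)^{-1}R$. Taking the adjoint of the inverse gives $\tilde A_\rho^*=A^*-\rho B_1^*$ on $D(A^*)$.

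By the Lumer--Phillips theorem, $\tilde A_\rho$ is dissipative if and only if it generates a contraction semigroup, and this holds if and only if $\tilde A_\rho^*$ is dissipative. The last condition is \eqref{S2} with $\rho$ in place of $\rho_0$. Since $d\ge0$, inequality \eqref{S2} persists when $\rho_0$ is decreased.
\end{proof}

We call $B=B_0+B_1$ an \emph{admissible splitting} if $B_0\in\LL(X)$ and \eqref{S1} and \eqref{S2} hold. Then $B\in\LL(X)$ if and only if $B_1=0$. For small $\rho>0$, the operator $A_\rho$ generates a semigroup $S_\rho(t)$ with $\|S_\rho(t)\|\le e^{\rho\|B_0\|t}$. So \eqref{sys} is well posed whether or not $B$ is $p$-admissible.

The next two facts are standard (cf.\ \cite{TW}).

\begin{lemma}\label{adm}
Let $B\in\LL(X,X_{-1})$.
\begin{enumerate}
\item[(i)] If $B$ is $p$-admissible, then $\|R(\lambda)B\|\le K(\re\lambda)^{-1/p}$ for $\re\lambda\ge1$.
\item[(ii)] The operator $B$ is $2$-admissible, for every $T>0$, if
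\begin{equation}\label{dom}
\|B^*y\|^2\le K\big(\|y\|^2+d(y)\big),\qquad\forall y\in D(A^*).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We have $R(\lambda)Bx=\sum_{k\ge0}e^{-k\lambda T}S(kT)\int_0^Te^{-\lambda s}S_{-1}(s)Bx\,ds$. By the closed graph theorem, the norm of the integral is at most $K\|e^{-\lambda\,\cdot}\|_{L^p(0,T)}\|x\|$. This proves (i). By \eqref{dfacts} and \eqref{dom}, $\int_0^T\|B^*S(t)^*y\|^2dt\le K\|y\|^2$, and (ii) follows by duality.
\end{proof}

Let $V$ be the space of those $b\in X_{-1}$ for which $|\ip by|^2\le Kd(y)$ on $D(A^*)$, with $K$ depending on $b$. Let $Y$ be the completion of $D(A^*)/\ker d$ for the norm $d^{1/2}$, and let $\Lambda:D(A^*)\to Y$ be the canonical map.

\begin{lemma}\label{index}
We have $m(A)=\dim V/(V\cap X)$. If $\ker d$ is dense in $X$, then $V\cap X=\{0\}$ and $m(A)=\dim Y$.
\end{lemma}

\begin{proof}
The formula $\ip{\Lambda^*\eta}{y}=\ip{\eta}{\Lambda y}_Y$ defines a bounded injective map $\Lambda^*:Y\to X_{-1}$ with range $V$. Hence $s:=\dim V/(V\cap X)$ is the codimension in $Y$ of $Y_0:=\{\eta:\Lambda^*\eta\in X\}$.

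Suppose that $d$ is bounded on a subspace $L$ of finite codimension $m$. Each $b\in V$ then agrees on $L$ with an element of $X$. The functionals vanishing on $L$ form a space of dimension at most $m$, so $s\le m$.

Conversely, suppose that $s<\infty$. With the norm $\|\eta\|_Y+\|\Lambda^*\eta\|$, the space $Y_0$ is complete, and it embeds in $Y$ with finite codimension. By the open mapping theorem it is closed in $Y$, and $\|\Lambda^*\eta\|\le K\|\eta\|_Y$ on $Y_0$. The subspace $\Lambda^{-1}Y_0$ has codimension at most $s$, and on it
\[
d(y)=\ip{\Lambda^*\Lambda y}{y}\le K\,d(y)^{1/2}\|y\| .
\]
So $m(A)\le s$. For the last assertion, note that the elements of $V$ vanish on $\ker d$.
\end{proof}

The following lemma supplies the singular parts used in our constructions.

\begin{lemma}\label{build}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\Gamma\in\LL(X,X_{-1})$ satisfy $\|\Gamma^*y\|^2\le Kd(y)$ and $\rg\Gamma\cap X=\{0\}$. Let $P$ be the orthogonal projection onto $(\ker\Gamma)^\perp$. Then $B_1=P+\Gamma$ satisfies \eqref{S1} and \eqref{S2}, and $\rank B_1=\rank\Gamma$.
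\item[(ii)] Suppose that $m(A)=\infty$. Let $(f_n)_{n\ge1}$ be orthonormal, let $\re\tau_n\ge\varepsilon>0$, and suppose that $Hx=\sum_n\tau_n\ip{x}{f_n}f_n$ defines an operator $H\in\LL(X,X_{-1})$. Then there are an infinite set $J$ of indices and $\Gamma\in\LL(X,X_{-1})$ with $\|\Gamma^*y\|^2\le d(y)$ such that
\[
B_1=HP+\Gamma
\]
has infinite rank and satisfies \eqref{S1} and \eqref{S2}. Here $P$ is the orthogonal projection onto the closed span of $\{f_n:n\in J\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $B_1x\in X$, then $\Gamma x=0$, so $Px=0$ and $B_1x=0$. This gives \eqref{S1} and $\ker B_1=\ker\Gamma$. Since $\Gamma=\Gamma P$,
\begin{equation}\label{square}
\re\ip{B_1^*y}{y}\ge\|Py\|^2-\|\Gamma^*y\|\,\|Py\|\ge-\tfrac K4\,d(y),
\end{equation}
which gives \eqref{S2}.

(ii) The form $d$ is unbounded on every subspace of finite codimension. So we can choose inductively vectors $\eta_k\in D(A^*)$, $k\ge1$, that are orthonormal in $X$, orthogonal for $d$, and satisfy $d(\eta_k)\ge4^k$.

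We have $Hf_n\to0$ weakly in $X_{-1}$, $\eta_k\to0$ weakly in $X$, and $Hf_n\in X$. Hence $\ip{Hf_n}{\eta_k}\to0$ when either index tends to infinity and the other is fixed. Selecting indices alternately, we obtain $J=\{n_1<n_2<\cdots\}$ and a subsequence of $(\eta_k)$, which we relabel, such that
\begin{equation}\label{inter}
|\ip{Hf_{n_j}}{\eta_k}|\le2^{-j-k},\qquad\forall j,k\ge1 .
\end{equation}
Let $\pi$ be a map from the positive integers onto $J$ that takes each value infinitely often. Define
\[
\ip{\Gamma x}{y}:=\sum_{k\ge1}\ip{x}{f_{\pi(k)}}\,\frac{d(\eta_k,y)}{d(\eta_k)} .
\]
The Cauchy--Schwarz inequality for $d$ gives $|\ip{\Gamma x}{y}|\le\|Px\|\,d(y)^{1/2}$. Thus $\Gamma\in\LL(X,X_{-1})$, $\Gamma=\Gamma P$ and $\|\Gamma^*y\|^2\le d(y)$. As in \eqref{square},
\[
\re\ip{B_1^*y}{y}\ge\varepsilon\|Py\|^2-d(y)^{1/2}\|Py\|\ge-\frac{d(y)}{4\varepsilon},
\]
so \eqref{S2} holds.

By \eqref{inter} and $d$-orthogonality, $|\ip{B_1x}{\eta_k}-\ip{x}{f_{\pi(k)}}|\le2^{-k}\|x\|$. If $B_1x\in X$, then $\ip{B_1x}{\eta_k}\to0$, and so $\ip{x}{f_{\pi(k)}}\to0$. By the choice of $\pi$ this forces $Px=0$, and hence $B_1x=0$. This proves \eqref{S1}. It also shows that $\ker B_1=\ker P$, so the rank is infinite.
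\end{proof}

\subsection{A lower bound on the dissipation}

\begin{theorem}\label{rank}
Let $A$ generate a contraction semigroup on $X$.
\begin{enumerate}
\item[(i)] Every admissible splitting $B=B_0+B_1$ satisfies $\rank B_1\le m(A)$.
\item[(ii)] For every $r\in\{0,1,\dots,\infty\}$ with $r\le m(A)$, there is a $2$-admissible $B$ with an admissible splitting such that \eqref{obs} holds and $\rank B_1=r$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $F=(\ker B_1)^\perp$, and let $\mathcal G$ be the closure in $X\times X$ of $\{(y,B_1^*y):y\in D(A^*)\}$. A pair $(u,x)$ is orthogonal to $\mathcal G$ if and only if $B_1x=-u$. By \eqref{S1}, this means that $u=0$ and $x\in\ker B_1$. Therefore
\[
\mathcal G=X\times F .
\]
We may assume that $m(A)<\infty$. Let $L\subset D(A^*)$ be a subspace of codimension $m(A)$ on which $d$ is bounded, and let $\mathcal G_L$ be the closure of $\{(y,B_1^*y):y\in L\}$. The sum of a closed subspace and a finite-dimensional one is closed, so $\dim\mathcal G/\mathcal G_L\le m(A)$.

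By \eqref{S2} there is $c\ge0$ such that $\re\ip{B_1^*y}{y}\ge-c\|y\|^2$ on $L$. Passing to the closure gives
\[
\re\ip zy\ge-c\|y\|^2,\qquad\forall(y,z)\in\mathcal G_L .
\]
Consequently the subspace $\{(f,-(c+1)f):f\in F\}$ of $\mathcal G$ meets $\mathcal G_L$ only at $0$. Hence $\rank B_1=\dim F\le m(A)$.

(ii) We take $B_0=I$, which satisfies \eqref{obs} with $\delta=T$. The case $r=0$ is trivial. If $r\ge1$, then $A$ is unbounded and $\dim X=\infty$.

For finite $r$, Lemma \ref{index} provides $\gamma_1,\dots,\gamma_r\in V$ that are linearly independent modulo $X$. We choose orthonormal vectors $f_1,\dots,f_r$ and apply Lemma \ref{build}(i) to $\Gamma x=\sum_j\ip{x}{f_j}\gamma_j$. For $r=\infty$, we apply Lemma \ref{build}(ii) to any orthonormal sequence, with $\tau_n=1$. In both cases $B=I+P+\Gamma$ satisfies \eqref{dom}, so it is $2$-admissible.
\end{proof}

Dissipativity depends on the inner product, whereas exponential stability does not. One may therefore try to avoid the bound by changing the norm. For conservative systems we can say exactly when this works.

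\begin{theorem}\label{renorm}
Let $A$ be skew-adjoint, and let $E$ be the spectral measure of $-iA$. Then every $B$ with an admissible splitting belongs to $\LL(X)$. Moreover, the following are equivalent.
\begin{enumerate}
\item[(i)] For some equivalent inner product, $S(t)$ is a contraction semigroup and some $B\notin\LL(X)$ has an admissible splitting.
\item[(ii)] The absolutely continuous part of $E$ is not concentrated on a set of finite Lebesgue measure.
\end{enumerate}
In particular, (i) fails if $A$ has compact resolvent.
\end{theorem}

\begin{proof}
Here $d=0$, so the first assertion follows from Theorem \ref{rank}.

Every equivalent inner product has the form $\ip{G^{-1}x}{y}$ with $G$ bounded, positive and invertible. The new adjoint of $A$ is $GA^*G^{-1}$. For $y\in D(A^*)$, the new pairing of $b\in X_{-1}$ with $Gy$ equals $\ip by$, and the new dissipation form at $Gy$ equals
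\[
d_G(y):=-\re\ip{A^*y}{Gy}.
\]
The semigroup is contractive for the new norm if and only if $d_G\ge0$. By Theorem \ref{rank}, assertion (i) says that some $d_G$ is nonnegative and unbounded.

Suppose that the absolutely continuous part of $E$ is concentrated on a set $\Sigma$ with $|\Sigma|<\infty$, and let $d_G\ge0$. By Lemma \ref{index}, to prove that $d_G$ is bounded it suffices to show that $|\ip by|^2\le Kd_G(y)$ implies $b\in X$. Let $Q$ be a bounded interval, $\omega\in Q$ and $y\in E(Q)X$. Since $\ip{y}{Gy}$ is real,
\[
d_G(y)=-\re\ip{(A^*+i\omega)y}{Gy}\le\|G\|\,|Q|\,\|y\|^2 .
\]
Hence the measure $\mu(Q):=\int_Q(1+s^2)\ip{E(ds)Rb}{Rb}$ satisfies $\mu(Q)\le K|Q|$. So $\mu$ has a bounded density, and $Rb$ lies in the absolutely continuous subspace. It follows that $\mu(\mathbb R)=\mu(\Sigma)\le K|\Sigma|<\infty$. This means that $Rb\in D(A)$, that is, $b\in X$.

Now assume (ii). Take a vector of maximal spectral type in the absolutely continuous subspace, and let $\Sigma$ be the set where its spectral density is positive. Then $|\Sigma|=\infty$. We identify the cyclic subspace of this vector with $L^2(\Sigma)$, on which $A$ is multiplication by $is$. The function $b=\mathbf 1_\Sigma$ belongs to $X_{-1}\setminus X$. By Plancherel's theorem, the formula
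\[
\ip{Gy}{y}=\|y\|^2+\int_0^\infty|\ip{b}{S(t)^*y}|^2\,dt,\qquad y\in D(A^*),
\]
defines an operator with $I\le G\le(1+2\pi)I$. Differentiating $\ip{GS(t)^*y}{S(t)^*y}$ at $t=0$ gives $d_G(y)=\frac12|\ip by|^2$. This form is nonnegative and unbounded.
\end{proof}

\subsection{Automatic admissibility}

\begin{theorem}\label{auto}
Let $A$ generate a contraction semigroup on $X$.
\begin{enumerate}
\item[(i)] Let $B=B_0+B_1$ be an admissible splitting. Suppose that $B_1$ has finite rank, or that $d$ and $B^*$ are both bounded, for the norm of $X$, on a subspace $D_0\subset D(A^*)$ that is dense in $X$. Then $B$ satisfies \eqref{dom}.
\item[(ii)] If $m(A)<\infty$, then every $B$ with an admissible splitting is $2$-admissible.
\item[(iii)] If $m(A)=\infty$, then there is a $B$ that has an admissible splitting satisfying \eqref{obs} but is not $p$-admissible for any $p<\infty$.
\end{enumerate}
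\end{theorem}

\begin{proof}
(i) Put $C=B_1^*$, and let $e(y)=d(y)+\rho_0\re\ip{Cy}{y}$ be the nonnegative form in \eqref{S2}. Polarization gives
\[
e(y,w)-d(y,w)=\tfrac{\rho_0}{2}\big(\ip{Cy}{w}+\ip{y}{Cw}\big).
\]
By the Cauchy--Schwarz inequality for $d$ and for $e$,
\begin{equation}\label{cs}
|\ip{Cy}{w}|\le\|y\|\,\|Cw\|+\tfrac{2}{\rho_0}\Big(\sqrt{e(y)e(w)}+\sqrt{d(y)d(w)}\Big).
\end{equation}
There is a set $W\subset D(A^*)$ on which $\|Cw\|$, $d(w)$ and $e(w)$ are bounded, and such that $\|Cy\|\le K\sup_{w\in W}|\ip{Cy}{w}|$ for all $y$. In the second case we take the unit ball of $D_0$. In the first case $\rg C$ is finite-dimensional, so the orthogonal projection onto $\rg C$ maps the dense space $D(A^*)$ onto $\rg C$. We then take a finite set that projects onto a basis.

Now \eqref{cs} yields
\[
\|Cy\|^2\le K\big(\|y\|^2+d(y)+e(y)\big)\le K\big(\|y\|^2+d(y)+\|Cy\|\,\|y\|\big).
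\]
Young's inequality absorbs the last term. Since $B_0$ is bounded, \eqref{dom} follows.

(ii) This follows from Theorem \ref{rank}(i), part (i) and Lemma \ref{adm}(ii).

(iii) The operator $A$ is unbounded, so $\rg(R|_X)=D(A)$ is not closed in $X$. Therefore $R$ is not bounded below on any subspace of finite codimension in $D(A)$. Otherwise it would be bounded below on the closure of that subspace, which has finite codimension in $X$, and its range would be closed.

Hence we can choose inductively orthonormal vectors $g_n\in D(A)$ such that the vectors $h_n=(1-A)g_n$ are mutually orthogonal and $\|Rg_n\|\le1/n$. Put $\tau_n=\|h_n\|\ge1$ and $f_n=h_n/\tau_n$. The $h_n$ are orthonormal in $X_{-1}$, so $Hx=\sum_n\ip{x}{f_n}h_n$ defines $H\in\LL(X,X_{-1})$. Lemma \ref{build}(ii) gives an admissible splitting $B=I+(HP+\Gamma)$, and $B_0=I$ satisfies \eqref{obs}.

For fixed $\lambda\ge1$ we have $R(\lambda)g_n\to0$, because $g_n\to0$ in $X_{-1}$. For $n\in J$,
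\[
R(\lambda)HPf_n=g_n+(1-\lambda)R(\lambda)g_n .
\]
Thus $\|R(\lambda)HP\|\ge1$ for every $\lambda\ge1$. On the other hand, $\|R(\lambda)(I+\Gamma)\|\to0$ as $\lambda\to\infty$, by Lemma \ref{adm}. So $\|R(\lambda)B\|$ does not tend to $0$, and Lemma \ref{adm}(i) excludes $p$-admissibility.
\end{proof}

\begin{remark}
If $m(A)<\infty$, then \eqref{dom} characterizes the operators that have an admissible splitting. Necessity was proved above. Conversely, assume \eqref{dom}. The Riesz theorem, applied on the subspace $\{(y,\Lambda y)\}$ of $X\times Y$, gives $\rg B\subset X+V$. By Lemma \ref{index}, $X+V=X\oplus V_0$ with $V_0\subset V$ finite-dimensional. By the closed graph theorem, $B=B'+\Gamma$ with $B'\in\LL(X)$ and $\Gamma\in\LL(X,V_0)$. Lemma \ref{build}(i) shows that $B=(B'-P)+(P+\Gamma)$ is an admissible splitting.
\end{remark}

\subsection{A resolvent condition and its optimality}

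When $m(A)=\infty$, admissibility is an additional restriction. We first show that less is needed.

\begin{theorem}\label{res}
Let $B=B_0+B_1$ be an admissible splitting satisfying \eqref{obs}, and suppose that
\begin{equation}\label{R}
M:=\sup_{\omega\in\mathbb R}\|R(1+i\omega)B\|<\infty .
\end{equation}
Then, for all small $\rho>0$, we have $\|S_\rho(t)\|\le2e^{-\rho\delta t/(3T)}$ for $t\ge0$.
\end{theorem}

\begin{proof}
Let $\|x_0\|=1$, $x(t)=S_\rho(t)x_0$ and $\beta=\|S(T)x_0\|$. We take $\rho$ so small that Lemma \ref{split} applies and $\|S_\rho(t)\|\le e^{t/2}$. The constants below do not depend on $\rho$ or $x_0$. For $\re\lambda=1$, the Laplace transform $\hat x(\lambda)=(\lambda-A_\rho)^{-1}x_0$ satisfies
\[
\hat x(\lambda)-R(\lambda)x_0=-\rho R(\lambda)B\hat x(\lambda).
\]
By Plancherel's theorem,
\begin{equation}\label{L2}
\int_0^\infty e^{-2t}\|x(t)-S(t)x_0\|^2dt\le\rho^2M^2\int_0^\infty e^{-2t}\|x(t)\|^2dt\le\rho^2M^2 .
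\end{equation}

We now follow the energy argument of \cite{EO}, with \eqref{L2} in place of the pointwise estimate used there. The dissipativity of $A_\rho+\rho B_0$, together with \eqref{obs} and \eqref{L2}, gives
\[
\|x(T)\|^2\le1-2\rho\int_0^T\re\ip{B_0x(t)}{x(t)}\,dt\le1-2\rho\delta\beta^2+K\rho^2 .
\]
In particular $\|S_\rho(T)\|^2\le1+K\rho^2$, and therefore
\begin{equation}\label{e1}
\|x(2T)\|^2\le1-2\rho\delta\beta^2+K\rho^2 .
\end{equation}
By \eqref{L2} there is $s\in[T,2T]$ with $\|x(s)-S(s)x_0\|\le K\rho$. Hence
\begin{equation}\label{e2}
\|x(2T)\|^2\le e^{2\rho\|B_0\|T}(\beta+K\rho)^2\le\beta^2+K\rho .
\end{equation}
Adding $2\rho\delta$ times \eqref{e2} to \eqref{e1}, we get $(1+2\rho\delta)\|x(2T)\|^2\le1+K\rho^2$. So $\|S_\rho(2T)\|\le e^{-2\rho\delta/3}$ for small $\rho$. The semigroup property and the bound $\|S_\rho(t)\|\le e^{\rho\|B_0\|t}$ complete the proof.
\end{proof}

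\begin{remark}
By Lemma \ref{adm}, $p$-admissibility implies \eqref{R}. The converse fails even among operators satisfying the other assumptions. Indeed, if $S(t)$ is analytic, then $(1-A)R(1+i\omega)$ is uniformly bounded on $X$, so \eqref{R} holds for every $B\in\LL(X,X_{-1})$. An unbounded self-adjoint $A\le0$ has $m(A)=\infty$, and Theorem \ref{auto}(iii) applies to it.
\end{remark}

We now show that no growth can be allowed in \eqref{R}. We say that $A$ \emph{has wave packets} if there are unit vectors $f_n\in D((A^*)^2)$ and real numbers $\omega_n$ with $|\omega_n|\to\infty$ such that the vectors
\[
z_n:=(A^*-i\omega_n)f_n,\qquad w_n:=(A^*-i\omega_n)z_n
\]
satisfy
\begin{equation}\label{WP}
z_n\perp f_n,\qquad\inf_n\|z_n\|>0,\qquad\sup_n\|w_n\|<\infty,
\end{equation}
and the spaces $Z_n:=\operatorname{span}\{f_n,z_n,w_n\}$ are mutually orthogonal.

\begin{theorem}\label{counter}
Suppose that $m(A)=\infty$ and that $A$ has wave packets. Let $\varphi:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Then there are $\varepsilon>0$ and $B\in\LL(X,X_{-1})$ with an admissible splitting such that
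\begin{enumerate}
\item[(i)] $B_0$ is self-adjoint and satisfies \eqref{obs} with $T=1$,
\item[(ii)] $\|R(1+i\omega)B\|\le K\varphi(|\omega|)$ for all $\omega\in\mathbb R$,
\item[(iii)] for all small $\rho>0$, we have $\|S_\rho(t)\|\ge e^{\varepsilon\rho t}$ for $t\ge0$.
\end{enumerate}
\end{theorem}

A free trajectory cannot stay aligned with $f_n$, so \eqref{obs} allows $B_0$ to be negative on $f_n$. A large skew term, placed inside the singular part by Lemma \ref{build}, then keeps a closed-loop trajectory aligned with $f_n$. This is the strong coupling mechanism of the quantum Zeno effect \cite{FP}. See also \cite[Proposition 3.8]{CO}, where a skew term destroys stability for one gain in $\mathbb C^2$.

\begin{proof}
Put $\sigma_n=\|z_n\|$. Since $z_n\perp f_n$, we have $d(f_n)=0$. The Cauchy--Schwarz inequality then gives $d(f_n,y)=0$ for all $y\in D(A^*)$. This means that $f_n\in D(A)$ and $Af_n=-A^*f_n$. Hence
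\begin{equation}\label{Af}
(A+i\omega_n)f_n=-z_n,\qquad\ip{w_n}{f_n}=\ip{z_n}{(A+i\omega_n)f_n}=-\sigma_n^2 .
\end{equation}
In particular $(\sigma_n)$ is bounded.

\emph{Step 1: the bounded part.} Let $x(t)=S(t)x$ with $x\in X$, and put $\xi_n(t)=e^{i\omega_nt}\ip{x(t)}{f_n}$. Then
\[
\xi_n'(t)=e^{i\omega_nt}\ip{x(t)}{z_n},\qquad\xi_n''(t)=e^{i\omega_nt}\ip{x(t)}{w_n}.
\]
Let $r_n(t)$ be the norm of the orthogonal projection of $x(t)$ onto $Z_n\cap f_n^\perp$. By \eqref{WP} and \eqref{Af}, this space contains $z_n$ and $w_n+\sigma_n^2f_n$. Therefore
\[
|\xi_n'|+|\xi_n''+\sigma_n^2\xi_n|\le Kr_n .
\]
Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$. We have
\[
\sigma_n^2\int_0^1\xi_n\chi=\int_0^1(\xi_n''+\sigma_n^2\xi_n)\chi+\int_0^1\xi_n'\chi',
\qquad
\sup_{[0,1]}\Big|\xi_n-\int_0^1\xi_n\chi\Big|\le\int_0^1|\xi_n'| .
\]
Since $\inf\sigma_n>0$, there is $K_0\ge1$, independent of $n$ and $x$, such that $\int_0^1|\xi_n|^2\le K_0\int_0^1r_n^2$.

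Let $P$ be the orthogonal projection onto the closed span of any subfamily of $(f_n)$. The spaces $Z_n\cap f_n^\perp$ are mutually orthogonal and lie in $\ker P$. Summing over the subfamily gives
\[
\int_0^1\|Px(t)\|^2dt\le K_0\int_0^1\|(I-P)x(t)\|^2dt .
\]
Set $\varepsilon=1/(4K_0)$ and $B_0=(I-P)-2\varepsilon P$. Then
\[
\int_0^1\ip{B_0x(t)}{x(t)}\,dt\ge\frac12\int_0^1\|(I-P)x(t)\|^2dt\ge\frac{\|S(1)x\|^2}{2(1+K_0)} .
\]
This is (i), whichever subfamily is chosen.

\emph{Step 2: the singular part.} After passing to a subsequence, we may assume that $|\omega_n|\ge n2^n$ and $\varphi(|\omega_n|/2)\ge n2^n$. Put $\tau_n=\varepsilon+in$, so that $|\tau_n|\le2n$. By \eqref{Af}, $(\lambda+i\omega_n)R(\lambda)f_n=f_n-R(\lambda)z_n$. Hence
\[
\|R(1+i\omega)f_n\|\le\min\Big\{1,\frac{1+\sigma_n}{|\omega+\omega_n|}\Big\}.
\]
We use the second bound if $|\omega|\le|\omega_n|/2$, and the first otherwise. This gives
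\begin{equation}\label{sum}
|\tau_n|\,\|R(1+i\omega)f_n\|\le K2^{-n}\varphi(|\omega|).
\end{equation}
Taking $\omega=0$ shows that $Hx=\sum_n\tau_n\ip{x}{f_n}f_n$ defines $H\in\LL(X,X_{-1})$. Let $J$, $P$ and $\Gamma$ be given by Lemma \ref{build}(ii), and define $B_0$ as in Step 1 with this $P$. Then $B=B_0+(HP+\Gamma)$ is an admissible splitting. Assertion (ii) follows by summing \eqref{sum} and applying Lemma \ref{adm} to $B_0+\Gamma$.

\emph{Step 3: instability.} Fix $\rho>0$ so small that Lemma \ref{split} applies, and let $n\in J$. We have $\Gamma^*f_n=0$ because $d(f_n)=0$. Also $Pz_n=0$ and $2\varepsilon-\overline{\tau_n}=\tau_n$. From $A_\rho^*=A^*-\rho B^*$ we obtain
\[
A_\rho^*f_n=(i\omega_n+\rho\tau_n)f_n+z_n,\qquad
A_\rho^*z_n=i\omega_nz_n+w_n-\rho z_n-\rho\Gamma^*z_n .
\]
The vectors $\Gamma^*z_n$ are bounded, since $d(z_n)=-\re\ip{w_n}{z_n}$ is bounded. Put
\[
\lambda_n=i\omega_n+\rho\tau_n,\qquad u_n=f_n+\frac{z_n}{\rho\tau_n}.
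\]
Then $\re\lambda_n=\varepsilon\rho$. As $n\to\infty$ in $J$, we have $\|u_n\|\to1$ and
\[
(A_\rho^*-\lambda_n)u_n=\frac{w_n-\rho z_n-\rho\Gamma^*z_n}{\rho\tau_n}\longrightarrow0 .
\]
For each fixed $t\ge0$ it follows that
\[
S_\rho(t)^*u_n-e^{\lambda_nt}u_n=\int_0^te^{\lambda_n(t-s)}S_\rho(s)^*(A_\rho^*-\lambda_n)u_n\,ds\longrightarrow0 .
\]
This proves (iii).
\end{proof}

\section{Examples}

\begin{example}
We return to the transport equation of \cite[Example 2]{EO}. Let $X=L^2(0,1)$, $\alpha>0$, and $Ax=x'-\alpha x$ with the boundary condition $x(1)=0$. Then $A^*y=-y'-\alpha y$ with $y(0)=0$, and
\[
d(y)=\tfrac12|y(1)|^2+\alpha\|y\|^2 .
\]
So $m(A)=1$. By Theorem \ref{rank}, the singular part used in \cite{EO}, which has rank one, has the largest possible rank. By Theorem \ref{auto}, its admissibility follows from the decomposition.

The exponent $2$ in Theorem \ref{auto}(ii) cannot be lowered. Let $\ip by=\overline{y(1)}$ and $Bx=x+\ip xf b$ with $0\ne f\in X$. This is an admissible splitting with $B_0=I$, since $|y(1)|\,\|y\|\le Kd(y)$. For $\lambda>0$, the function $(R(\lambda)b)(\zeta)=e^{(\lambda+\alpha)(\zeta-1)}$ has norm asymptotic to $(2\lambda)^{-1/2}$ as $\lambda\to\infty$. By Lemma \ref{adm}, $B$ is not $p$-admissible for any $p<2$.

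Nor can one avoid the rank bound by deleting (b). Take $Ax=x'$ with periodic boundary conditions, the same $b$, and $Bx=x-2\ip{x}{\mathbf 1}b$. Then (a), (c) and \eqref{obs} hold with $B_0=I$. The operator $B$ is $2$-admissible, because $\int_0^1|(S(t)^*y)(1)|^2dt=\|y\|^2$. But $\ip{A_\rho x}{\mathbf 1}=\rho\ip{x}{\mathbf 1}$, so the mean of the solution is multiplied by $e^{\rho t}$.
\end{example}

\begin{example}
Let $\Omega\subset\mathbb R^N$ be a smooth bounded domain, and let $0\le a\in L^\infty(\partial\Omega)$. We consider
\[
\begin{cases}
u_{tt}=\Delta u&\text{in }\Omega\times(0,\infty),\\
\partial_\nu u+u+au_t=0&\text{on }\partial\Omega\times(0,\infty).
\end{cases}
\]
The state space is $X=H^1(\Omega)\times L^2(\Omega)$, with $\|(u,v)\|^2=\int_\Omega(|\nabla u|^2+|v|^2)+\int_{\partial\Omega}|u|^2$. The generator acts by $A(u,v)=(v,\Delta u)$. Its adjoint is $A^*(u,v)=-(v,\Delta u)$ on
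\[
D(A^*)=\{(u,v)\in H^1(\Omega)^2:\ \Delta u\in L^2(\Omega),\ \partial_\nu u+u-av=0\},
\]
and Green's formula gives $d((u,v))=\int_{\partial\Omega}a|v|^2$.

The form $d$ vanishes on the subspace $D_0\subset D(A^*)$ defined by $v\in C_c^\infty(\Omega)$. This subspace is dense in $X$, because the domain of the Robin Laplacian is dense in $H^1(\Omega)$. Moreover, by solving a Robin problem for $u$, every $v\in H^1(\Omega)$ can be completed to an element of $D(A^*)$. Lemma \ref{index} therefore gives
\[
m(A)=\dim L^2(\partial\Omega,a\,d\sigma).
\]

$\bullet$ \emph{No damping.} If $a=0$, then $A$ is skew-adjoint with compact resolvent. By Theorem \ref{renorm}, the criterion covers no unbounded $B$, in any equivalent Hilbert norm.

$\bullet$ \emph{The string.} If $N=1$, then $m(A)$ is the number of damped ends. By Theorem \ref{auto}, the admissibility assumption can be deleted from the criterion.

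$\bullet$ \emph{Boundary feedback.} Replace the boundary condition by $\partial_\nu u+u+au_t=-\rho\Psi(u,u_t)$ with $\Psi\in\LL(X,L^2(\partial\Omega))$. This is \eqref{sys} with $\ip{Bx}{(u,v)}=\int_{\partial\Omega}(\Psi x)\,\overline v$. We claim that $B$ has an admissible splitting if and only if
\begin{equation}\label{range}
\rg\Psi\subset\sqrt a\,L^2(\partial\Omega).
\end{equation}
So the feedback may act only where the boundary is already damped.

Indeed, $B^*$ vanishes on $D_0$, so an admissible splitting implies \eqref{dom} by Theorem \ref{auto}(i). Replacing $y$ by $y-y_k$, where $y_k\in D_0$ and $y_k\to y$ in $X$, removes the term $\|y\|^2$. By the density of traces, $\|\Psi^*g\|^2\le K\int_{\partial\Omega}a|g|^2$ for all $g\in L^2(\partial\Omega)$. By Douglas' lemma \cite{D}, this inequality is equivalent to \eqref{range}. Conversely, it gives $\|B^*y\|^2\le Kd(y)$, and so $\rg B\cap X\subset V\cap X=\{0\}$. Lemma \ref{build}(i) then shows that $B=-P+(P+B)$ is an admissible splitting.

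$\bullet$ \emph{Instability in higher dimensions.} Let $N\ge2$ and $a\ne0$, so that $m(A)=\infty$. We show that $A$ has wave packets. Choose a box $Q\times U\subset\Omega$, where $Q$ is an interval, and write $\zeta=(\zeta_1,\zeta')$. Take real functions $\chi\in C_c^\infty(Q)$ and $\theta_n\in C_c^\infty(U)$ of $L^2$-norm one, with the supports of the $\theta_n$ pairwise disjoint.

On $C_c^\infty(\Omega)^2$ we have $A^*=-A$ and $A^2=\Delta$. For $k>0$ and $g\in C_c^\infty(\Omega)$ put
\[
\Phi_kg=(0,ge^{ik\zeta_1}),\qquad\Pi_k=\frac{A+ik}{2ik},\qquad D_k=\partial_1+\frac{\Delta}{2ik}.
\]
Direct computation gives
\[
(A-ik)\Pi_k\Phi_kg=\Phi_kD_kg,\qquad
\Pi_k\Phi_kg=\tfrac12\Big(\frac{ge^{ik\zeta_1}}{ik},\,ge^{ik\zeta_1}\Big).
\]
In particular $\ip{\Pi_k\Phi_kg}{\Pi_k\Phi_kh}\to\frac12\int g\overline h$ as $k\to\infty$. Now let $g=\chi(\zeta_1)\theta_n(\zeta')$ and $q=\Pi_k^2\Phi_kg$. Then
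\[
q=\Pi_k\Phi_kg+\frac{\Phi_kD_kg}{2ik},\qquad(A-ik)q=\Pi_k\Phi_kD_kg,\qquad(A-ik)^2q=\Phi_kD_k^2g .
\]
For fixed $n$ and $k\to\infty$, it follows that
\begin{gather*}
\|q\|^2\to\tfrac12,\qquad\ip{(A-ik)q}{q}\to\tfrac12\int\chi'\chi=0,\\
\|(A-ik)q\|^2\to\tfrac12\|\chi'\|_{L^2}^2,\qquad\|(A-ik)^2q\|\to\|\chi''\|_{L^2}.
\end{gather*}
These four limits do not depend on $n$. Choose $k=k_n\ge n$ so that each quantity is within $1/n$ of its limit. For large $n$, put $f_n=q/\|q\|$ and $i\omega_n=\ip{A^*f_n}{f_n}$. Then $\omega_n$ is real, $\omega_n=-k_n+o(1)$, and \eqref{WP} holds after discarding finitely many indices. The spaces $Z_n$ are orthogonal because their supports are disjoint.

Theorem \ref{counter} therefore applies, even when the free wave equation is exponentially stable. By the previous item, the resulting $B$ is not a pure boundary feedback of the form considered there.
\end{example}

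\section{Conclusion}

The range decomposition method needs $m(A)$ to be at least the rank of the singular part of $B$. This limits the method; it does not assert that the excluded systems are unstable. The admissibility assumption follows from the others exactly when $m(A)$ is finite. For every $A$ it can be replaced by the resolvent bound \eqref{R}, and no growth can be allowed in that bound when $m(A)$ is infinite and $A$ has wave packets. For the wave equation with nonzero boundary damping, admissibility can thus be deleted from the criterion in dimension one, and in no higher dimension. We have not characterized all generators for which it can be deleted. That class contains those with $m(A)<\infty$ and the generators of analytic contraction semigroups.

\end{document}
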